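# Competitive Parallelism in Small Space: Which Priority Orders Are Safe?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schedulers for cooperatively threaded programs offer guarantees on both time and space. Muller, Acar and Harper extended the time guarantee to threads with partially ordered priorities, by bounding response times in *prompt* schedules. We determine how far the space guarantee extends.

We measure space by the number of live threads, and compare the best prompt schedule on $P\ge2$ processors with the best prompt schedule on one. Fix a finite priority order with at least one comparable pair. For fork/join programs, the worst-case ratio is $\Theta(P)$. For strict programs, whose threads wait only for their own descendants, it is $\Theta(P)$ if the priorities form an interval order, and exponential in the span $S$ otherwise. For programs with futures, it is $\Theta(PS)$ for large $S$ if the priorities form a weak order, and exponential otherwise. In the exponential cases, a well-typed program of work $W$ needs $O(\log W)$ space on one processor and $\Omega(W)$ space on two. For futures, exponential space is needed even by randomized online schedulers that may exceed the response-time bound by a factor of $cP$, for a small constant $c$.

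## 1 Introduction

A fine-grained parallel program may create a thread for every few operations it performs. This is practical only if few of those threads exist at once. For cooperative threading, two classical results provide this assurance. Suppose a program has work $W$ and span $S$, and runs in space $M$ on one processor.

- If threads wait only for their descendants, a *busy-leaves* schedule on $P$ processors uses space at most $PM$ [BL99].
- For arbitrary dependences and unit-size allocations, a schedule that follows the sequential order as closely as possible uses space $M+O(PS)$ [BGM99].

Both schedules are greedy, so they also finish within $W/P+S$ steps.

Muller, Acar and Harper [MAH18] brought this style of reasoning to interactive programs. Their language PriML lets the programmer declare any partial order of priorities, and its type system excludes priority inversions. They prove a work-span bound on the response time of every thread in every *prompt* schedule, which is a greedy schedule that respects the order. Their cost model does not address space, and we know of no later result that gives a counterpart of either classical bound for prompt schedules.

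In this paper, we show that the existence of such a counterpart depends on the shape of the priority order. Let $M_P$ be the least peak number of live threads in a prompt schedule on $P$ processors. The table gives the worst case of $M_P/M_1$ for $P\ge2$ and large $S$. The order is fixed and finite, and has at least one comparable pair.

| Programs | Weak order | Interval order, not weak | Any other order |
|---|---|---|---|
| Fork/join | $\Theta(P)$ | $\Theta(P)$ | $\Theta(P)$ |
| Strict | $\Theta(P)$ | $\Theta(P)$ | $2^{\Theta(S)}$ |
| Futures | $\Theta(PS)$ | $2^{\Theta(S)}$ | $2^{\Theta(S)}$ |

A weak order is a total order with ties. An interval order is one whose elements can be drawn as intervals on a line, ordered from left to right. Thus futures and arbitrary partial orders each admit a polynomial space bound, but their combination in PriML does not.

Our contributions are the following.

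- Well-typed programs with $M_1,S=O(\log W)$ and $M_2=\Omega(W)$, for each exponential entry. These bounds apply even when the scheduler knows the whole computation.
- For futures over any order that is not weak, a proof that every online scheduler either uses exponential space or loses a factor $\Omega(P)$ in the response-time bound.
- Offline prompt schedules and matching lower bounds for the other entries. For fork/join programs over an order of height $h$, the worst ratio lies between $h(P-1)$ and $hP$.
- Online versions of the schedules for weak orders and for fork/join programs, measured against a depth-first sequential execution.
- Examples showing that the fairness rule of [MAH18], and its runtime's topological sort of the priorities, can each cost exponential space.

## 2 Overview

We write programs in PriML, omitting the `cmd` and `do` wrappers. The command `spawn[p]{m}` runs `m` in a new thread at priority `p` and returns a handle. The command `sync` waits for a thread, which must have equal or higher priority.

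The command `delay t` is a sequential loop of at least $t$ and at most $O(t)$ operations. We also use two parallel loops.

```
par[p] 0 m       = m
par[p] (d+1) m   = x <- spawn[p] { par[p] d m };
                   y <- spawn[p] { par[p] d m };
                   sync x; sync y
scatter[p,q] d m = par[p] d { spawn[q] { m }; ret () }
```

Throughout, $n=2^d$. A `scatter` loop runs at priority `p` and launches $n$ *leaf* threads at priority `q`, without waiting for them. Apart from its leaves, it has work $\Theta(n)$ and span $O(d+1)$.

**Example: a photo browser.** A browser runs its interface at priority `hi` and its logging at a lower priority `lo`. It links to an indexing library whose priority `side` is unrelated to both. The library builds an index and logs each entry. The interface issues many lookups, each of which needs the index. Call this program $A(K,d)$.

```
main[lo]:
  b <- spawn[side] { delay K; scatter[side,lo] d { delay K } };
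  a <- spawn[hi]   { scatter[hi,side] d { sync b } }
```

Every `sync` is between threads of equal priority, so the program is well typed. One processor can treat each spawn as a function call. This respects the priorities and keeps $O(d)$ threads live.

A second processor is not allowed to idle, so it spawns $a$ while $b$ is just beginning. The scheduler must now choose between two loops. If it advances $b$, the logging threads accumulate, because $a$ outranks them. If it advances $a$, the lookups accumulate, because they wait for $b$. Either way nearly $n$ threads become live.

**Clusters.** In the cooperative setting, an operation executed ahead of its sequential turn costs one unit of space. With priorities, that operation may start a large urgent computation, which must then be run. We call such a computation a *cluster*. Our upper bounds arrange for clusters to leave behind only what they leave behind in the sequential execution. They then limit how many clusters are run out of turn.

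## 3 A Cost Model for Space

**DAGs.** We use the model of [MAH18, §4.1]. Priorities come from a finite partial order $R$. A *thread* is a nonempty path of unit-time vertices, all of one priority. (An empty thread is given one vertex.)

Every thread except the main one has a *spawn vertex*, with an edge to the thread's first vertex. A vertex spawns at most one thread. A *join edge* leads from the last vertex of a thread to a vertex that syncs on it.

Thread edges and spawn edges form a tree $\mathcal T$, and *parent* and *child* refer to this tree. A vertex $u$ is an *ancestor* of $v$ if the DAG has a path, possibly trivial, from $u$ to $v$. The work $W$ is the number of vertices, and the span $S$ is the number of vertices on a longest path. Since $\mathcal T$ is binary, $W<2^S$.

We assume two properties of every join edge, from a thread $b$ to a vertex $y$.

- **(P1)** $\mathit{Prio}(y)\preceq\mathit{Prio}(b)$.
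- **(P2)** The spawn vertex of $b$ is an ancestor of the parent of $y$.

Both hold for well-typed programs. The first is the typing rule for `sync`. The second says that a handle is obtained before it is used, and is the compatibility invariant of [MAH18, §4.2].

**Classes of programs.** The *family* of a thread consists of that thread and all threads it transitively spawns. A DAG is *strict* if every join edge into a thread comes from its family, as in async/finish programs. It is *fork/join* if every thread but the main one is joined exactly once, by the thread that spawned it. Programs with *futures* are subject only to (P1) and (P2).

**Prompt schedules.** A vertex is *ready* if it is unexecuted and all its predecessors are executed. A schedule executes up to $P$ ready vertices in each step. It is *prompt* if each step executes as many as possible, and executes no vertex of lower priority than a ready vertex it leaves behind.

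The response time $T(a)$ counts the steps from when the first vertex of thread $a$ is ready until its last is executed. The *competitors* of $a$ are the vertices that are neither proper ancestors of its first vertex nor proper descendants of its last. Let $W_a$ count the competitors whose priority is not below that of $a$. Let $S_a$ be the length of the longest path of competitors ending at the last vertex of $a$. Every prompt schedule satisfies
$$T(a)\le B(a):=W_a/P+S_a$$
by [MAH18, Theorem 4].

**Space.** *Time $t$* is the moment after $t$ steps. A thread is *live* if it has been spawned, or is the main thread, and its last vertex is unexecuted. The *space* of a schedule is the largest number of threads live at one time. We write $M_P$ for the least space of a prompt schedule on $P$ processors.

The *serial schedule* of a program runs each spawned thread, with its family, before resuming the spawner. It is valid because it is the evaluation order of the cost semantics in [MAH18]. It need not be prompt.

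**Classes of orders.** The *height* $h$ of $R$ is the size of its longest chain. We use two standard characterizations [Fis70, Fis85].

- $R$ is a *weak order* if there is a map $l:R\to\{1,\dots,h\}$ with $\rho\prec\sigma\iff l(\rho)<l(\sigma)$. This fails exactly when $R$ has elements $\mathtt{lo}\prec\mathtt{hi}$ and an element $\mathtt{side}$ incomparable to both.
- $R$ is an *interval order* if there are $m\le|R|$ and maps $l,r:R\to\{1,\dots,m\}$ with $l\le r$ and $\rho\prec\sigma\iff r(\rho)<l(\sigma)$. This fails exactly when $R$ has four elements $\mathtt{lo}\prec\mathtt{hi}$ and $\mathtt{lo}'\prec\mathtt{hi}'$ with no other relations among them.

Two basic lemmas will be used repeatedly.

**Lemma 1.** *If $a$ is live, its next vertex has a ready ancestor $x$ with $\mathit{Prio}(x)\succeq\mathit{Prio}(a)$. In a strict DAG, $x$ can be taken from the family of $a$.*

*Proof.* If the next vertex is not ready, it has a join edge from an unfinished thread $b$. By (P2), $b$ is live, and by (P1), its priority is at least that of $a$. In a strict DAG it belongs to the family of $a$. Repeat the argument with $b$. The process stops because the graph is acyclic. ∎

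**Lemma 2.** *Let $H$ be a set of vertices whose longest path has $D$ vertices, and suppose all predecessors of $H$ outside $H$ are executed by time $t_0$. Call a later step* full for $H$ *if it begins with $H$ incomplete and executes every ready vertex of $H$.*

1. *After $D$ full steps, $H$ is complete.*
2. *Suppose the schedule is prompt and all of $H$ has priority $\rho$. Then at most $D$ steps after $t_0$ begin with $H$ incomplete and execute a vertex of priority below $\rho$.*

*Proof.* Every longest path of unexecuted vertices of $H$ begins at a ready vertex, so a full step shortens the longest such path. The steps described in part 2 are full, by promptness. ∎

## 4 Lower Bounds

All constants in this section are absolute.

### 4.1 Exponential Space in Prompt Schedules

**Theorem 1.** *If $R$ is not a weak order, then for every $d\ge1$ there is a well-typed program with $W=\Theta(2^d)$ and $S,M_1=O(d)$ such that $M_P\ge2^d-O(Pd)$ for all $P\ge2$.*

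*Proof.* Take $A(K,d)$, where $K$ is a constant exceeding the number of vertices in the main thread.

In the serial schedule, every live thread has the running thread in its family, so $O(d)$ threads are live. The only comparable pair in use is $\mathtt{lo}\prec\mathtt{hi}$, and no `lo` thread lies in the family of a `hi` thread. The serial schedule is therefore prompt.

Now take any prompt schedule with $P\ge2$. While only the main thread and $b$ exist, both run in every step. Hence $a$ is spawned before $b$ ends its delay. Let $t$ be the first time at which $a$ or $b$ has finished.

If $b$ has not finished at time $t$, then $a$ has spawned all its $n$ leaves, and none of them can have finished.

Otherwise $b$ has spawned all its $n$ leaves. Apply Lemma 2 to the set of `hi` vertices, starting when $a$ is spawned. This set has longest path $O(d)$ and is incomplete before time $t$. So only $O(d)$ steps up to time $t$ execute a vertex of these leaves, and $O(Pd)$ of them have finished. ∎

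**Theorem 2.** *If $R$ is not an interval order, the conclusion of Theorem 1 holds for a strict program.*

*Proof.* With $K$ as before, take the following program.

```
main[lo]:
  a  <- spawn[hi]  { delay K; scatter[hi,lo'] d { delay 1 } };
  a' <- spawn[hi'] { scatter[hi',lo] d { delay 1 } }
```

Threads sync only on their own children, at equal priority. No thread lies in the family of a thread of higher priority. Hence the serial schedule is prompt, and its space is $O(d)$.

In a prompt schedule with $P\ge2$, both $a$ and $a'$ are spawned before any leaf. Consider the first time at which one of them has finished. That thread has spawned all its $n$ leaves. These have lower priority than the other loop, which was incomplete at the start of every step since it was spawned. By Lemma 2, only $O(Pd)$ of the leaves have finished. ∎

### 4.2 Schedulers That Are Not Prompt

One might hope to avoid Theorem 1 by giving up promptness and keeping only an approximate response-time bound. We show that this fails for online schedulers.

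A scheduler is *online* if its choices depend only on the program text, the execution so far, the ready vertices and its own random bits. In particular, it does not know inputs that have not been read.

**Theorem 3.** *There is a constant $C$ with the following property. Suppose $R$ is not a weak order, $\alpha\ge1$ and $P\ge C\alpha$. Consider an online scheduler for $P$ processors that ensures $E[T(a)]\le\alpha B(a)$ for every thread of every well-typed program, on every input. For every $d\ge1$ with $2^d\ge Pd$, there are a well-typed program and an input with*
$$W=O(\alpha2^d),\qquad S=O(\alpha+d),\qquad M_1=O(d),$$
*on which the scheduler uses space at least $2^{d-1}$ with probability at least $1/2$.*

*Proof.* Modify $A(K,d)$ so that each of its two loops reads $d$ from the input immediately before starting. As before, the serial schedule is prompt and has space $O(d)$. Assume $P\ge K$.

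- On input $0$, the work is $O(K)$, and the main thread has $O(1)$ vertices and no joins. So $B(\mathrm{main})=O(1)$.
- On input $d$, there are $O(n+K)$ vertices not of priority `lo`, and $S_a=O(d)$. Since $n\ge Pd$, we get $B(a)=O(n/P)$.

Let $c\ge1$ bound both hidden constants. Put $K=\lceil8c\alpha\rceil$ and $C=9c$, so that $P\ge K$.

Let $F$ be the event that $a$ is spawned within the first $K$ steps. On input $0$, Markov's inequality applied to $T(\mathrm{main})$ gives $\Pr[F]\ge7/8$. No input is read before $F$ is decided, so the same bound holds on input $d$.

On input $d$, Markov's inequality also gives $T(a)\le4c\alpha n/P$ with probability at least $3/4$. Both events therefore occur with probability more than $1/2$. When they do, no leaf exists before $a$ is spawned, and at most $4c\alpha n\le Kn/2$ vertices are executed while $a$ is live. Each leaf of $b$ has at least $K$ vertices, so at most $n/2$ of them have finished when $a$ does.

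Consider the first time at which $a$ or $b$ has finished. If $b$ has finished, at least $n/2$ of its leaves are live. If not, all $n$ leaves of $a$ are live. ∎

The range of $\alpha$ is optimal up to the constant. By Lemma 1, a prompt schedule that uses only one of the processors has $T(a)\le W_a\le P\cdot B(a)$. An online scheduler can produce such a schedule by running the serially first ready vertex that no other ready vertex outranks. On these programs it uses $O(d)$ space.

### 4.3 Polynomial Lower Bounds

With only two ordered priorities, the additive overhead $PS$ of cooperative threading becomes multiplicative.

**Theorem 4.** *Suppose $R$ contains $\mathtt{lo}\prec\mathtt{hi}$. Let $P\ge2$, and let $d,L$ be positive integers with $\log_2(PL)\le d\le L$. There is a well-typed program with $S=\Theta(L)$, $M_1=O(2^d)$ and $M_P\ge PL\cdot2^{d-1}$.*

*Proof.* Put $f=\lfloor\log_2(PL)\rfloor$, and let $c$ be a large constant.

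```
main[lo]:
  gate <- spawn[hi] { delay cL };
  tail <- spawn[lo] { sync gate; delay cL };
  scatter[lo,hi] f { sync gate; scatter[hi,lo] d { sync tail } }
```

The span is $\Theta(L)$. On one processor, follow the serial schedule, but postpone the leaves of each inner loop until immediately after the `hi` thread running that loop finishes. This schedule is prompt and has space $2^d+O(d+f)=O(2^d)$.

Take any prompt schedule on $P$ processors. Let $H$ consist of the vertices that neither belong to `gate` nor have an ancestor in it. This set is closed under predecessors and contains the spawn vertices of all $2^f$ outer leaves. It has $O(PL)$ vertices and longest path $O(L)$, with constants independent of $c$.

Until `gate` finishes, at most one ready vertex lies outside $H$. So while both are incomplete, each step executes at least $P-1$ vertices of $H$ or is full for $H$. For large $c$, it follows that $H$ is complete before `gate` is.

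When `gate` finishes, Lemma 2 applies to the remaining `hi` vertices. Only $O(d)$ steps execute a `lo` vertex until they are complete. For large $c$, `tail` is then still unfinished, so all $2^{f+d}\ge PL\cdot2^{d-1}$ inner leaves are live. ∎

**Theorem 5.** *If $R$ has height $h$ and $P\ge2$, then for every $D\ge1$ there is a well-typed fork/join program with $M_1\le D+h$ and $M_P\ge h(P-1)D$.*

*Proof.* Choose $\rho_1\prec\dots\prec\rho_h$. A *nest* consists of $D$ threads of one priority. Each spawns the next and syncs on it, except the last, which runs `delay L`. A nest is *unfolded* once its last thread is spawned. Its *setup* vertices are those with no ancestor in that last thread. Fix $c$ so that a nest has at most $cD$ setup vertices.

*Stage $j$* is a thread of priority $\rho_j$. It spawns $P-1$ nests at $\rho_j$, runs `delay cPD`, spawns stage $j+1$ if $j<h$, and syncs on its children. The main thread is stage 1. The serial schedule is prompt and has space at most $D+h$.

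Consider the first $L$ steps of a prompt schedule, during which no `delay L` ends. *Phase $j$* starts with stage $j$ and lasts until it spawns the next stage or, for $j=h$, ends its delay. In this phase, $\rho_j$ is the highest priority present. The ready vertices of that priority are one vertex of the stage, one delay vertex for each unfolded nest, and setup vertices.

Every step of the phase thus executes a vertex of the stage or a setup vertex of its nests. So the phase lasts $O(PD)$ steps. While some nest is spawned but not unfolded, a setup vertex is ready and at most $P-1$ non-setup vertices of priority $\rho_j$ are ready. Every such step executes a setup vertex. All $P-1$ nests are therefore unfolded by the end of the stage's delay.

Take $L$ to be a large multiple of $hPD$. Then all $h$ phases end within $L$ steps, leaving $h(P-1)$ unfolded nests whose threads are all live. ∎

## 5 Upper Bounds

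Fix a prompt one-processor schedule $\pi$ of space $M$, and let $\pi(v)$ be the step at which it executes $v$. We construct prompt schedules on $P$ processors whose space is bounded in terms of $M$.

Both constructions give every vertex an integer *level* $\ell(v)\ge1$, with lower priority implying lower level. A greedy schedule that prefers higher levels is then prompt.

**Definition 1.** A *$j$-cluster* is a connected component of $\mathcal T$ restricted to the vertices of level at least $j$. Its *trigger* is the parent of its root, if there is one. A cluster *opens* when its trigger is executed, or at time 0 if it has none. It stays open until it is complete.

### 5.1 Futures over Weak Orders

Let $R$ be a weak order, and put $\ell(v)=l(\mathit{Prio}(v))$. Clusters then consist of whole threads. The argument has three steps.

1. Lemma 3 shows that $\pi$ runs each cluster without interruption.
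2. Lemma 4 shows that an open cluster waits only for older clusters.
3. Lemma 5 shows that serving older clusters first leaves few vertices out of order.

**Lemma 3.** *In $\pi$, each $j$-cluster occupies consecutive steps, starting as soon as it opens.*

*Proof.* An open $j$-cluster contains a live thread. By Lemma 1 and promptness, $\pi$ executes only vertices of level at least $j$ while it is open. None of these triggers a $j$-cluster. So only one $j$-cluster is open at a time, and $\pi$ works on it until it is complete. ∎

**Lemma 4.** *In any schedule, once a $j$-cluster $K$ has opened, every unexecuted ancestor of a vertex of $K$ lies in $K$ or in a $j$-cluster that opened strictly earlier.*

*Proof.* Let $U$ be the set of ancestors of the trigger of $K$, or the empty set if there is no trigger. Let $V$ be the union of the $j$-clusters whose trigger is absent or lies in $U$. When $K$ opens, all of $U$ has been executed, and every other cluster in $V$ has opened strictly earlier.

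It suffices to show that all ancestors of each $y\in V$ lie in $U\cup V$. We use induction in topological order. The claim is trivial for the root of $\mathcal T$. Otherwise the parent of $y$ lies in $U\cup V$, and hence so do all its ancestors.

Suppose $y$ also has a join edge from a thread $b$. By (P1), $b$ has level at least $j$. By (P2), its spawn vertex $s$ lies in $U\cup V$. If $s\in V$, then $b$ is in the same $j$-cluster as $s$. If $s\in U$, then the trigger of the $j$-cluster of $b$ is absent or is an ancestor of $s$. In both cases $b\subseteq V$, and the induction hypothesis applies to the last vertex of $b$. ∎

**The schedule.** Order the $j$-clusters by opening time, breaking ties in a fixed way. Rank the ready vertices by these rules, in turn:

1. higher level first;
2. within level $j$, older $j$-cluster first;
3. within that cluster, earlier in $\pi$ first.

Each step executes the first $P$ ready vertices, or all of them if there are fewer.

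At a given time, an executed vertex of level $j$ is *premature* if some vertex of its $j$-cluster that precedes it in $\pi$ is unexecuted. The next lemma adapts the counting argument of [BGM99].

**Lemma 5.** *At any time $t$, each level has at most $(P-1)(S-1)$ premature vertices.*

*Proof.* Suppose level $j$ has a premature vertex. Let $K$ be the oldest $j$-cluster open at time $t$. Let $z$ be its first unexecuted vertex in the order $\pi$, and let $H$ be the set of ancestors of $z$.

A premature vertex $v$ of level $j$ lies in a younger cluster than $K$, or lies in $K$ after $z$. So $K$ was already open in the step that executed $v$. By Lemma 4, each vertex of $H$ that was ready in that step lies in an older cluster, or in $K$ no later than $z$. All such vertices rank before $v$, so the step was full for $H$.

Since $z$ is unexecuted, Lemma 2 allows at most $S-1$ such steps. Each executes a vertex of $H$. That vertex is not a premature vertex of level $j$ at time $t$, because the older clusters and the part of $K$ before $z$ are complete. Each step therefore contributes at most $P-1$. ∎

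**Theorem 6.** *If $R$ is a weak order of height $h$, this prompt schedule has space at most*
$$M+(P-1)(S-1)\bigl(1+(h-1)M\bigr).$$

*Proof.* Fix a time $t\ge1$ and put $N=(P-1)(S-1)$. Let $\delta(v)$ be the number of threads that $v$ spawns minus the number it finishes. The number of live threads is 1 plus the sum of $\delta$ over the executed vertices.

Set aside the premature vertices of level $h$, which contribute at most $N$. Let $I$ be the set of remaining executed vertices, and divide it into maximal runs that are consecutive in $\pi$.

Suppose $v$ begins a run other than the first. Let $j=\ell(v)$, and let $u\notin I$ be the vertex just before $v$ in $\pi$. By Lemma 3, $u$ belongs to the $j$-cluster of $v$ or is its trigger. The trigger is executed and has level below $h$, so it lies in $I$. Hence $u$ belongs to the cluster.

If $u$ is unexecuted, then $v$ is premature. Otherwise $u$ is premature of level $h$. Its $h$-cluster lies inside the $j$-cluster of $v$, so again $v$ is premature. Since $v\in I$, we have $j<h$. By Lemma 5 there are at most $1+(h-1)N$ runs.

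The sum of $\delta$ over a run is the difference between two thread counts of $\pi$, so it is at most $M$. The first run is a prefix of $\pi$, and contributes at most $M$ together with the initial 1. The total is at most $N+(1+(h-1)N)M$. ∎

For $h=1$ this is the additive bound of [BGM99].

### 5.2 Strict and Fork/Join Programs

We treat two cases together.

- **Interval case.** The DAG is strict, and $R$ is an interval order represented by $l,r:R\to\{1,\dots,m\}$.
- **Fork/join case.** The DAG is fork/join and $R$ is arbitrary. Put $m=h$, and let $l(\rho)$ be the size of the longest chain with top $\rho$.

We apply $l$ and $r$ to threads and vertices through their priorities.

Let $\beta(a)$ be the step at which $\pi$ spawns $a$, with $\beta(\mathrm{main})=0$. The *window* of a vertex $y$ of thread $a$ is
$$J(y)=\{t:\beta(a)\le t<\pi(y)\}.$$
In $\pi$, thread $a$ is live throughout this window. By strictness, an edge into $a$ starts at the spawn vertex of $a$ or within its family. Therefore
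$$\pi(v)\in J(y)\quad\text{for every edge }(v,y).\tag{1}$$

**Levels.** Here the level of a vertex depends on when $\pi$ runs it. In the interval case, let $e_j(t)$ be the first time, no earlier than $t$, at which $\pi$ has no live thread $a$ with $l(a)\ge j$. In the fork/join case, let $e_j(t)=W$. In both cases $e_{j+1}\le e_j$, and
$$t\le t'\le e_j(t)\implies e_j(t')=e_j(t).\tag{2}$$
For a thread $a$ and $j\le l(a)$, define
$$K_j(a)=\{v\text{ in the family of }a:\ \pi(v)\le e_j(\beta(a))\}.$$
This set contains all of $a$, is connected in $\mathcal T$, and can only shrink as $j$ grows. Let $\ell(v)$ be the largest $j$ such that $v$ lies in some $K_j(a)$.

**Lemma 6.**

1. *If $\mathit{Prio}(u)\prec\mathit{Prio}(v)$, then $\ell(u)<\ell(v)$.*
2. *Every $j$-cluster equals $K_j(a)$ for some thread $a$.*
3. *No edge enters $K_j(a)$ from outside, except the spawn edge of $a$.*

*Proof.* (1) In the fork/join case, (P1) makes priorities nondecreasing along spawn edges, so $\ell(v)=l(v)$.

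In the interval case it suffices to show $l(v)\le\ell(v)\le r(v)$. The first inequality holds because $K_{l(a)}(a)$ contains $a$. For the second, let $v\in K_j(a)$. Then $\beta(a)\le\pi(v)-1<e_j(\beta(a))$, so some thread $b$ with $l(b)\ge j$ is live just before $\pi$ executes $v$. By Lemma 1 and promptness, the priority of $v$ is not below that of $b$. Hence $r(v)\ge l(b)\ge j$.

(2) The root of a $j$-cluster $K$ lies in some $K_j(a)$. By connectedness, $K_j(a)\subseteq K$, and the root is the first vertex of $a$.

For the reverse inclusion, let $y\in K$ be a child of $v\in K_j(a)$. Then $y\in K_j(a')\subseteq K$ for some $a'$ in the family of $a$. The vertex $v$ spawns $a'$ or lies in its family, so
$$\beta(a)\le\beta(a')\le\pi(v)\le e_j(\beta(a)).$$
Equation (2) gives $e_j(\beta(a'))=e_j(\beta(a))$, and thus $y\in K_j(a)$.

(3) Let $(v,y)$ be any other edge with $y\in K_j(a)$. By strictness, $v$ is in the family of $a$. Since $\pi(v)<\pi(y)$, we have $v\in K_j(a)$. ∎

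**The schedule.** We generalize the busy-leaves discipline [BL99] by dividing the ready vertices into *groups*. A group has a level $j$, a *clock* $t$, and members of level $j$. It is either *free* or *waiting* for one $(j+1)$-cluster. The clock records the point of $\pi$ that the group has reached.

Initially, let the root of $\mathcal T$ have level $i$. Create groups of levels $1,\dots,i$ with clock 0, and put the root in the last one. For $j<i$, the group of level $j$ waits for the root's $(j+1)$-cluster. Each step then proceeds as follows.

1. **Allot.** Distribute the processors from the highest level down, giving each level as many as it has ready vertices until none remain. Let $q_j$ be the number given to level $j$.
2. **Split.** While level $j$ has fewer than $q_j$ free groups, take a vertex of that level from a waiting group or from a free group with several members. Put it in a new free group with the same clock.
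3. **Execute.** Choose $q_j$ free groups of level $j$. In each, remove and execute the member $v$ that is first in $\pi$, and set the clock to $\pi(v)$.
4. **Place.** For each newly ready vertex $y$, choose a predecessor $v$ that was just executed, from a group $G$. Put $i=\ell(y)$ and $j=\ell(v)$.
   - (a) If $i=j$, add $y$ to $G$.
   - (b) If $i<j$, add $y$ to the group waiting for the $(i+1)$-cluster of $v$.
   - (c) If $i>j$, create groups of levels $j+1,\dots,i$ with clock $\pi(v)$, and put $y$ in the last one. Among $G$ and the new groups, the one of each level $k<i$ waits for the $(k+1)$-cluster of $y$.
5. **Release.** Free each group whose cluster is complete, and delete the empty free groups.

**Lemma 7.** *The procedure is well defined, and the following hold between steps.*

1. *For $j\ge1$, the waiting groups of level $j$ correspond bijectively to the open $(j+1)$-clusters. The group waiting for $K_{j+1}(a)$ has clock $\beta(a)$.*
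2. *If $y$ belongs to a group of level $j$ with clock $t$, then $t<\pi(y)$, and $J(y)$ contains $t$ or $e_{j+1}(t)$.*
3. *Each level has at most $P$ groups.*

*Proof.* All three hold initially. Splitting is possible because level $j$ has at least $q_j$ ready vertices. The group needed in 4(b) exists by part 1.

*Part 1.* By Lemma 6, the root of a cluster has its trigger as its only predecessor, and only such edges increase the level. So case 4(c) occurs exactly when clusters open, and it assigns one group with the correct clock to each. A vertex spawns at most one thread, so $G$ is assigned only one cluster. The clock of a waiting group never changes.

*Part 2.* Splitting preserves the property. Suppose a clock advances from $t$ to $t'$, and let $y$ be a remaining member, in thread $b$. Then $t<t'<\pi(y)$. If $\beta(b)\le t'$, then $t'\in J(y)$. Otherwise $t\notin J(y)$, so $e_{j+1}(t)\in J(y)$. In that case $t'<\beta(b)\le e_{j+1}(t)$, and equation (2) gives $e_{j+1}(t')=e_{j+1}(t)$.

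For a vertex placed by 4(a) or 4(c), the clock is $\pi(v)$, and equation (1) applies.

In case 4(b), let the cluster be $K_{i+1}(a)$, and let $y$ be in thread $b$. The clock is $t=\beta(a)<\pi(v)<\pi(y)$. If $b$ is in the family of $a$, then $y\notin K_{i+1}(a)$ implies
$$\beta(b)\le\pi(v)\le e_{i+1}(t)<\pi(y),$$
so $e_{i+1}(t)\in J(y)$. Otherwise $(v,y)$ is a join edge, and strictness puts $a$ in the family of $b$. Then $\beta(b)\le t$, so $t\in J(y)$.

*Part 3.* Consider a step that creates a group of level $j$. It executes a vertex of level at most $j$, and hence every ready vertex of higher level. By Lemma 6(3), every open $(j+1)$-cluster contains a ready vertex. So the step begins with at most $\sum_{i>j}q_i$ waiting groups of level $j$.

After splitting, level $j$ has at most $q_j$ free groups. This is clear if a split occurred at that level. If none did, the new group comes from 4(c), so a lower level was allotted a processor. Then level $j$ had exactly $q_j$ ready vertices, and free groups are nonempty.

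Finally, 4(c) creates at most $\sum_{i<j}q_i$ groups of level $j$. The total is at most $\sum_iq_i\le P$. ∎

**Theorem 7.** *This schedule is prompt. Its space is at most $2mPM$ for strict DAGs over an interval order, and at most $hPM$ for fork/join DAGs over any order.*

*Proof.* Promptness follows from Lemma 6(1). At a given time, let $X$ contain $t$ and $e_{j+1}(t)$ for every group of level $j$ and clock $t$. By Lemma 7, $|X|\le2mP$, and $X$ meets the window of every ready vertex.

Let $a$ be a live thread with next vertex $y$. Lemma 1 gives a ready ancestor $x$ of $y$ in the family of $a$, so $J(x)\subseteq J(y)$. Hence $a$ is live in $\pi$ at some time in $X$. At most $|X|\cdot M$ threads have this property.

In the fork/join case, $e_{j+1}(t)=W$ lies in no window. Only the clocks count, and there are at most $hP$ of them. ∎

### 5.3 The Classification

We can now assemble the table of Section 1.

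**Theorem 8.** *Let $R$ be a finite order of height $h\ge2$, and let $P\ge2$.*

1. *Over fork/join programs, the supremum of $M_P/M_1$ lies between $h(P-1)$ and $hP$.*
2. *Over strict programs, it lies between $h(P-1)$ and $2|R|P$ if $R$ is an interval order.*
3. *Over all well-typed programs, $M_P/M_1\le hPS$ if $R$ is a weak order, and there are programs of arbitrarily large span with $M_P/M_1=\Omega(PS)$.*

*If the condition on $R$ in part 2 or 3 fails, the corresponding class contains arbitrarily large programs with $M_1,S=O(\log W)$ and $M_P=\Omega(W)$.*

*Proof.* For the upper bounds, apply Theorems 6 and 7 to a schedule $\pi$ of space $M_1$. The lower bounds are Theorems 4 and 5, since fork/join programs are strict. The last statement is Theorems 1 and 2. ∎

## 6 Starvation and Fairness

To prevent starvation, [MAH18, Appendix A] has each processor draw a priority at random in each step, and work at that priority if it can. This weakens the response-time bound by a factor that depends only on the distribution. Its effect on space is much larger, even for fork/join programs with two priorities.

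**Theorem 9.** *Let $\mathtt{lo}\prec\mathtt{hi}$ and $0<\varepsilon\le1$. Suppose that, whatever the history, a scheduler executes a `lo` vertex with probability at least $\varepsilon$ in each step where one is ready. For every $d\ge1$, there is a well-typed fork/join program with $W=O(2^dP/\varepsilon)$ and $M_P=O(Pd)$ on which this scheduler uses space at least $2^{d-1}$ with probability at least $1/2$.*

*Proof.* Take `par[lo] d { x <- spawn[hi] { delay K }; sync x }`. Its serial schedule is prompt, so Theorem 7, applied to the two priorities in use, gives $M_P=O(Pd)$.

The program has at most $cn$ vertices of priority `lo`, for a constant $c$. One of them is ready as long as some `hi` thread remains to be spawned. All $n$ of these threads are therefore spawned within $cn/\varepsilon$ steps in expectation, and within $2cn/\varepsilon$ steps with probability at least $1/2$. With $K=\lceil4cP/\varepsilon\rceil$, at most $n/2$ of them can finish in that time. ∎

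## 7 Implementation

We have not implemented these schedulers, but the results bear on the design of a runtime in two ways.

**Online scheduling.** The serial order of two ready vertices is determined by the executed part of $\mathcal T$. For two of our bounds, this is all the scheduler needs to know.

**Corollary 1.** *For fork/join programs over any order, and for all well-typed programs over a weak order, there are online prompt schedulers that satisfy the bounds of Theorems 7 and 6, respectively. Here $M$ is the space that the same scheduler uses on one processor.*

*Proof.* For fork/join programs, let $\pi$ be the serial schedule, which is prompt. Levels depend only on priorities, and clocks are used only in the analysis, so the procedure of Section 5.2 is online. On one processor it reproduces $\pi$: priorities do not decrease along spawns, so the serially first ready vertex has the highest level and is first in the only group of that level.

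For weak orders, let $\pi$ always run the serially first ready vertex of the highest level. We claim that $\pi$ agrees with the serial order on the level-$j$ vertices of each $j$-cluster. Suppose it ran $v$ before a serially earlier vertex $x$ of the same level and cluster. By Lemma 4, $x$ then had a ready ancestor of level at least $j$. That ancestor precedes $v$ serially, so $\pi$ would have preferred it to $v$. This proves the claim, and the ranking of Section 5.1 can be computed online. By Lemma 3, it reproduces $\pi$ on one processor. ∎

**Sorting the priorities.** The runtime of [MAH18, §6.2] replaces $R$ by a total order that extends it. This makes Theorem 6 applicable, but only relative to a sequential schedule that may itself be far worse.

Let `p` and `q` be any two incomparable priorities, and consider the following program.

```
main[p]:
  scatter[p,q] d { delay 1 };
  spawn[q] { scatter[q,p] d { delay 1 } }
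```

Under $R$, Theorem 6 with $h=1$ gives $M_P=O(Pd)$. Under any total order, one of the two loops outranks its own leaves. By Lemma 2, every schedule that is prompt for that order has $2^d-O(Pd)$ live leaves when this loop ends.

## 8 Related Work

**Responsive Parallelism.** Prompt schedules were introduced for two priorities in [MAH17] and extended to partial orders in [MAH18]. Later papers add fairness [MWA19], mutable state [MSG+20], mutexes and condition variables [MSK+23], and dynamic priorities [LDM26]. Their cost theorems concern time. Singer et al. [SGM+20, SAL23] develop practical schedulers for prioritized programs. Our rule of serving older clusters first resembles the aging heuristic of [SAL23], where the aim is to reduce latency.

**Space-Efficient Scheduling.** The closest results to ours are the two cooperative bounds in the introduction. Premature vertices and the method of counting them are due to Blelloch, Gibbons and Matias [BGM99]. That approach was extended to synchronization variables in [BGMN97]. The idea of keeping one sequential state per processor comes from busy leaves [BL99]. Our additions are the clusters, the levels derived from $\pi$, and the rules that keep these arguments valid when priorities force work out of order.

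Blumofe and Leiserson [BL98] show that, for non-strict computations, speedup can require much more than $PM$ space. By [BGM99], a gap of this kind is only polynomial in $P$ and $S$ when allocations have unit size. The gaps in Section 4.1 are exponential in $S$. Wimmer et al. [WCV+13] remark that work-first scheduling, which has better space bounds, cannot be used with their task priorities.

**Orders and Ceilings.** The characterization of interval orders is Fishburn's [Fis70]. In the interval case, each live thread imposes a ceiling $l$, and $\pi$ may run only vertices whose value $r$ reaches every ceiling. This is reminiscent of the system ceiling in Baker's stack resource policy for real-time tasks on one processor [Bak91].

## 9 Conclusion

We have identified the priority orders for which prompt parallel schedules can stay within a polynomial factor of the best prompt sequential space. Fork/join programs allow every order, strict programs allow exactly the interval orders, and futures allow exactly the weak orders. For futures, the obstruction persists for online schedulers unless they lose a factor $\Omega(P)$ in the response-time bound.

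Several questions remain. Our bounds for strict programs and futures are tight for each fixed order, but their exact dependence on the order is open. Our schedule for interval orders is offline. Finally, Theorem 2 concerns prompt schedules only, and we have not determined how much relaxation of the response-time bound removes that obstruction.

## References

- [Bak91] T. P. Baker. Stack-based scheduling of realtime processes. *Real-Time Systems* 3(1), 1991.
- [BGM99] G. E. Blelloch, P. B. Gibbons, Y. Matias. Provably efficient scheduling for languages with fine-grained parallelism. *J. ACM* 46(2), 1999.
- [BGMN97] G. E. Blelloch, P. B. Gibbons, Y. Matias, G. J. Narlikar. Space-efficient scheduling of parallelism with synchronization variables. SPAA 1997.
- [BL98] R. D. Blumofe, C. E. Leiserson. Space-efficient scheduling of multithreaded computations. *SIAM J. Comput.* 27(1), 1998.
- [BL99] R. D. Blumofe, C. E. Leiserson. Scheduling multithreaded computations by work stealing. *J. ACM* 46(5), 1999.
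- [Fis70] P. C. Fishburn. Intransitive indifference with unequal indifference intervals. *J. Math. Psychology* 7(1), 1970.
- [Fis85] P. C. Fishburn. *Interval Orders and Interval Graphs.* Wiley, 1985.
- [LDM26] M. León, M. Dinh, S. K. Muller. Responsive parallelism with dynamic and first-class priorities. 2026.
- [MAH17] S. K. Muller, U. A. Acar, R. Harper. Responsive parallel computation: Bridging competitive and cooperative threading. PLDI 2017.
- [MAH18] S. K. Muller, U. A. Acar, R. Harper. Competitive parallelism: Getting your priorities right. ICFP 2018. Numbering follows arXiv:1807.03703.
- [MSG+20] S. K. Muller, K. Singer, N. Goldstein, U. A. Acar, K. Agrawal, I-T. A. Lee. Responsive parallelism with futures and state. PLDI 2020. arXiv:2004.02870.
- [MSK+23] S. K. Muller, K. Singer, D. T. Keeney, A. Neth, K. Agrawal, I-T. A. Lee, U. A. Acar. Responsive parallelism with synchronization. PLDI 2023. arXiv:2304.03753.
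- [MWA19] S. K. Muller, S. Westrick, U. A. Acar. Fairness in responsive parallelism. ICFP 2019.
- [SAL23] K. Singer, K. Agrawal, I-T. A. Lee. An efficient scheduler for task-parallel interactive applications. SPAA 2023.
- [SGM+20] K. Singer, N. Goldstein, S. K. Muller, K. Agrawal, I-T. A. Lee, U. A. Acar. Priority scheduling for interactive applications. SPAA 2020.
- [WCV+13] M. Wimmer, D. Cederman, F. Versaci, J. L. Träff, P. Tsigas. Data structures for task-based priority scheduling. arXiv:1312.2501, 2013.
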